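# Sharp limits on the accuracy of constraint values in nonconvex expectation-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $I$ samples, the algorithm TStoM of Cui, Wang and Xiao returns a random iterate at which the stationarity residual, the constraint violation and the error of a moving-average constraint estimate are all $\mathcal O(I^{-1/5})$. We study how far these rates can be improved under the same boundedness, mean-squared smoothness and nonsingularity assumptions.

Consider black-box methods with a fixed batch size that start at a feasible point and return a uniformly random iterate. If $\delta\le\epsilon$ and $1/\delta$ is polynomial in $1/\epsilon$, then $\Theta(\epsilon^{-1}\delta^{-2})$ evaluations are necessary and sufficient for expected stationarity residual $\epsilon$ and root-mean-square violation $\delta$. The same number is needed to reach a stochastic $\epsilon$-KKT point while merely estimating the constraint values online to root-mean-square accuracy $\delta$.

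For TStoM itself, with the parameters of its $\mathcal O(\epsilon^{-5})$ guarantee, we find two exact worst-case rates. The best estimator with a bounded number of evaluations per iterate has error of order $I^{-2/5}$. The best estimator that sees only one sampled constraint value per iterate has error of order $I^{-3/10}$, and a retuned moving average attains this.

**Keywords:** Nonconvex optimization, expectation constraints, lower bounds, moving average, sample complexity

**MSC codes:** 90C26, 90C15, 90C60, 62L20

## 1 Introduction

This paper concerns problems of the form

$$
\min_{x\in X}\ \{f_0(x):=f(x)+h(x)\ \text{ s.t. }\ \mathbf c(x)=\mathbf 0\},\qquad f(x)=\mathbb E_\xi[F(x;\xi)],\quad \mathbf c(x)=\mathbb E_\xi[\mathbf C(x;\xi)]. \tag{1.1}
$$

The set $X\subseteq\mathbb R^n$ is closed and convex, and $h:\mathbb R^n\to\mathbb R$ is convex. The functions $F$ and $\mathbf C$, with values in $\mathbb R$ and $\mathbb R^m$, are smooth in $x$ and may be nonconvex. An algorithm for (1.1) never observes $\mathbf c(x^k)$. It keeps an estimate $y^k$, which it uses to update multipliers, compute steps or monitor feasibility. We ask how accurately the constraints can be known, and satisfied, while the algorithm moves towards a KKT point.

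Penalty and augmented Lagrangian methods gave the first $\epsilon^{-5}$-type guarantees for (1.1). Under mean-squared smoothness and a nonsingularity condition, Li et al. [15] obtain $\mathcal O(\epsilon^{-5})$ samples with a double loop, and Alacaoglu and Wright [1] obtain $\tilde{\mathcal O}(\epsilon^{-5})$ with a single loop. Cui, Wang and Xiao [10] reach $\mathcal O(\epsilon^{-5})$ with the two-phase method TStoM. They also prove that its moving average $y^k$ has error $\mathcal O(I^{-1/5})$ at the returned iterate [10, Proposition 4.1]. This bound leaves room for improvement, because their feasibility estimate gives the same rate for $y^k=\mathbf 0$. Moreover, their KKT certificate is the multiplier $\lambda^k-\beta\mathbf c(x^k)$ with $\beta\asymp I^{1/5}$, and the bound controls the error of the computable substitute $\lambda^k-\beta y^k$ only by a constant.

Constraint values remain a central cost in later work. The exact penalty method of Cui et al. [8] uses $\mathcal O(\epsilon^{-3})$ gradients but $\mathcal O(\epsilon^{-5})$ constraint values, a gap also present in the prox-linear method of Zhang and Xiao [20]. Cui et al. [9] reduce both counts to $\mathcal O(\epsilon^{-3})$ for $X=\mathbb R^n$ and $h=0$, assuming Lipschitz Hessians and strong LICQ, with equal tolerances for stationarity and feasibility. Curtis, Guo and Robinson [11] apply variance reduction to the constraint values alone. They obtain $\tilde{\mathcal O}(\epsilon^{-6})$ samples and bound the violation along the whole run.

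The available lower bounds address other questions. The $\Omega(\epsilon^{-3})$ bound of Arjevani et al. [3] involves no constraints. Lower bounds for tracking a drifting target, such as [4, 14], prescribe the amount of drift. Here the algorithm creates the drift, and it may slow down, jump, revisit old points or sample derivatives. To our knowledge, no earlier lower bound relates the accuracy of sampled constraint values along a run to the stationarity of its output.

### 1.1 Contributions

All results are worst-case statements under Assumptions 1.1–1.3 below.

First, we prove a trade-off for every randomized black-box method with a fixed batch size. Suppose it finds a stochastic $\epsilon$-KKT point with $I$ evaluations, where $I$ is not exponential in $1/\epsilon$. Then the root-mean-square error $\delta$ of its online constraint estimates satisfies

$$\epsilon\,\delta^2=\Omega(1/I).$$

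Taking $y^k=\mathbf 0$ gives the same bound for the violation along the run. Varying batch sizes, or estimates computed after the run, gain at most a logarithm. In particular, accuracy $\delta=\epsilon^2$ costs $\epsilon^{-5}$ evaluations up to that logarithm.

Second, we give an algorithm that attains the trade-off for every $\delta\le\epsilon$ from a feasible start. At $\delta=\epsilon$ its order is that of [9]. Our interest is the whole range below that point.

Third, we determine the best estimation rates along the iterates of TStoM, keeping the penalty, step size and momentum parameters of [10, Theorem 4.2].

| Estimator along TStoM | Error of $y^k$ | Error of $\lambda^k-\beta y^k$ |
|---|---|---|
| Moving average of [10] | $\mathcal O(I^{-1/5})$ | $\mathcal O(1)$ |
| Best moving average, or best filter of the same values | $\Theta(I^{-3/10})$ | $\Theta(I^{-1/10})$ |
| Best estimator with $\mathcal O(1)$ evaluations per iterate | $\Theta(I^{-2/5})$ | $\Theta(I^{-1/5})$ |

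The usual analysis of moving averages [19] uses only the step lengths, and optimizing it gives $I^{-4/15}$. The exponent $3/10$ comes from the penalty, which makes the constraint values vary more slowly than the iterates.

The lower bounds concern a uniformly random iterate, as in [10], or equivalently the average over the run. They do not restrict post-processing at a single final point, where $I$ fresh samples estimate $\mathbf c$ to accuracy $\mathcal O(I^{-1/2})$.

### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm (Frobenius for matrices), $\mathbf d$ for distance, $\mathcal N_X$ for the normal cone, and $[K]=\{1,\dots,K\}$. The columns of $\nabla\mathbf c$ are the constraint gradients. Set

$$S(x,\lambda)=\mathbf d\big(\nabla f(x)+\partial h(x)-\nabla\mathbf c(x)\lambda,\,-\mathcal N_X(x)\big),\qquad S(x)=\inf_\lambda S(x,\lambda).$$

For every vector $g$ and every nonzero $p$ in the tangent cone of $X$ at $x$,

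$$\mathbf d(g,-\mathcal N_X(x))\ge-\langle g,p\rangle/\|p\|. \tag{1.2}$$

DEFINITION **1.1.** *A random point $x\in X$ is a stochastic $\epsilon$-KKT point if $\mathbb E[S(x)]\le\epsilon$ and $\mathbb E\|\mathbf c(x)\|\le\epsilon$.*

An *evaluation* returns $F,\nabla F,\mathbf C,\nabla\mathbf C$ at one point for one sample. The sample may be fresh or previously used, and samples are accessible only through evaluations.

DEFINITION **1.2.** *A $(K,B)$-method starts at a given $x^1$ and adaptively generates $x^2,\dots,x^{K+1}\in X$, possibly with randomization. It evaluates only iterates already generated: $x^1$ any finite number of times, and each other iterate at most $B$ times. It returns a point $\hat x\in X$ and estimates $y^2,\dots,y^{K+1}$. The estimates are online if $y^{k+1}$ is fixed before $x^{k+2}$ is generated. With $R$ uniform on $[K]$ and independent of the run, we put*

$$I=BK,\qquad \mathcal E_1=\mathbb E\|y^{R+1}-\mathbf c(x^{R+1})\|,\qquad \mathcal E_2=\big(\mathbb E\|y^{R+1}-\mathbf c(x^{R+1})\|^2\big)^{1/2}.$$

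Iterates may repeat. Any algorithm making $I$ evaluations in $X$ is therefore an $(I,1)$-method, although its estimates need not be online. The following conditions collect those of [10], with the initial gap made explicit.

**Assumption 1.1.** *We have $\mathbb E[f_0(x^1)]-\inf_Xf_0\le\Delta$. For $x\in X$, $\|\mathbf C(x;\xi)\|\le M$ for all $\xi$, and $\nabla f(x)$, $\nabla\mathbf c(x)$ and all elements of $\partial h(x)$ have norm at most $G$.*

**Assumption 1.2.** *The triple $Z=(\nabla F,\nabla\mathbf C,\mathbf C)$ has mean $\bar Z=(\nabla f,\nabla\mathbf c,\mathbf c)$, and for $x,x'\in X$,*

$$\mathbb E_\xi\|Z(x;\xi)-\bar Z(x)\|^2\le\sigma^2,\qquad \mathbb E_\xi\|Z(x;\xi)-Z(x';\xi)\|^2\le L^2\|x-x'\|^2.$$

**Assumption 1.3.** *For some $\nu>0$ and all $x\in X$, $\ \mathbf d(\nabla\mathbf c(x)\mathbf c(x),-\mathcal N_X(x))\ge\nu\|\mathbf c(x)\|$.*

Hidden constants depend only on the constants above and on fixed algorithmic constants. They do not depend on $m$ or $n$.

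### 1.3 Outline

Section 2 describes the algorithms and estimators. Section 3 proves two lemmas on penalty iterates and constructs the main family of hard problems. Section 4 contains the matching upper and lower bounds, and Section 5 concludes.

## 2 Algorithms and constraint estimates for (1.1)

We first recall Phase II of TStoM. For $\zeta=(\zeta_1,\zeta_2)$ and independent samples $\xi,\zeta_1,\zeta_2$, let

$$\mathcal G(x,\lambda;\xi,\zeta)=\nabla F(x;\xi)+\nabla\mathbf C(x;\zeta_1)\big(\beta\mathbf C(x;\zeta_2)-\lambda\big),$$

and let $\bar{\mathcal G}(x,\lambda)$ be its mean. Take $\lambda^1=\mathbf 0$, and let $d^1$ be an average of $\lceil K^{3/5}\rceil$ independent copies of $\mathcal G$ at $(x^1,\lambda^1)$. The iteration is

$$
\begin{aligned}
x^{k+1}&=\arg\min_{x\in X}\{\langle d^k,x\rangle+\tfrac1{2\eta}\|x-x^k\|^2+h(x)\},\qquad \lambda^{k+1}=\lambda^k-\tfrac\rho K\,y^{k+1},\\
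d^{k+1}&=\mathcal G(x^{k+1},\lambda^{k+1};\xi^{k+1},\zeta^{k+1})+(1-\alpha)\big(d^k-\mathcal G(x^k,\lambda^k;\xi^{k+1},\zeta^{k+1})\big),
\end{aligned}\tag{2.1}
$$

and the output is $x^{R+1}$. Whenever TStoM is discussed, $K$ is large, $\rho>0$ is fixed, and

$$\epsilon=K^{-1/5},\quad \beta=\epsilon^{-1},\quad \eta\asymp\epsilon^3,\quad \frac{4\eta^2L_\beta^2}{1-\eta L_\beta}\le\alpha\asymp\epsilon^4,\quad \beta\,\mathbb E\|\mathbf c(x^1)\|^2=\mathcal O(1). \tag{2.2}$$

Here $L_\beta\asymp\beta$ is a mean-square Lipschitz constant of $\mathcal G(\cdot,\lambda)$ for $\|\lambda\|\le\rho M$. This is the setting of [10, Theorem 4.2], where Phase I serves to supply the last condition.

We leave the estimator free. It is *admissible* if $\|y^{k+1}\|\le M$ and $y^{k+1}$ is fixed before $\xi^{k+1},\zeta^{k+1}$ are drawn. Let $o^{k+1}=\mathbf C(x^{k+1};\theta^k)$, $k\ge0$, with fresh samples $\theta^k$. A *value filter* is an admissible estimator for which $y^{k+1}$ is a function, possibly randomized, of $o^1,\dots,o^{k+1}$ alone. The moving average

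$$y^{k+1}=(1-\tau_k)y^k+\tau_k\,o^{k+1} \tag{2.3}$$

is a value filter, even if its weights in $[0,1]$ depend on the observed values. In [10], $y^1=o^1$ and $\tau_k\asymp K^{-2/5}$. We also use the recursive momentum estimate of [12, 7, 11],

$$y^{k+1}=\Pi\big[\mathbf C(x^{k+1};\theta^k)+(1-\tau_k)(y^k-\mathbf C(x^k;\theta^k))\big], \tag{2.4}$$

where $\Pi$ projects onto the ball of radius $M$.

The general trade-off is attained by the next method. It combines a trust-region step on an exact penalty model [6], variance reduction with bounded steps [12, 13], and a linearly corrected moving average as in [16]. The model contains a slowly updated vector $w^k$ in place of the current estimate $\hat c^k$. Estimation errors thus enter the merit function with the small weight $\delta$.

**Algorithm 2.1**

**Input:** $x^1\in X$ and $0<\delta\le\epsilon\le1$. Set $K=\lceil1/(\epsilon\delta)\rceil$ and $\Gamma=(16G+8)/\nu$.

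Let $Z^1=(g^1,J^1,\hat c^1)$ be the average of $Z(x^1;\xi)$ over $\lceil\delta^{-2}\rceil$ samples, and set $w^1=\hat c^1$.

**For** $k=1,\dots,K$:

1. Let $p^k$ minimize $\langle g^k,p\rangle+h(x^k+p)+\Gamma\|w^k+(J^k)^{\mathsf T}p\|$ subject to $x^k+p\in X$ and $\|p\|\le\delta$.
2. Set $x^{k+1}=x^k+p^k$ and $\tilde w^k=w^k+(J^k)^{\mathsf T}p^k$.
3. Let $Z^{k+1}=(g^{k+1},J^{k+1},\hat c^{k+1})$ be the average of $Z(x^{k+1};\xi)+(1-\delta)(Z^k-Z(x^k;\xi))$ over $\lceil1/\delta\rceil$ fresh samples.
4. Set $w^{k+1}=(1-\delta)\tilde w^k+\delta\hat c^{k+1}$.

**Output:** $x^{R+1}$.

## 3 Auxiliary lemmas

The first lemma extracts what we need from the analysis in [10].

LEMMA **3.1.** *Under Assumptions 1.1–1.2 and (2.2), run (2.1) with any admissible estimator. There are vectors $r^{k+1}\in\bar{\mathcal G}(x^{k+1},\lambda^{k+1})+\partial h(x^{k+1})+\mathcal N_X(x^{k+1})$ such that*

$$\frac1K\sum_{k=1}^K\mathbb E\|x^{k+1}-x^k\|^2=\mathcal O(\epsilon^8),\qquad \frac1K\sum_{k=1}^K\mathbb E\|r^{k+1}\|^2=\mathcal O(\epsilon^2).$$

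*Proof.* Let $a_k=\mathbb E\|x^{k+1}-x^k\|^2$ and $b_k=\mathbb E\|d^k-\bar{\mathcal G}(x^k,\lambda^k)\|^2$. Let $\ell_k$ be the expectation of $f_0(x^k)-\langle\lambda^k,\mathbf c(x^k)\rangle+\frac\beta2\|\mathbf c(x^k)\|^2$. Lemmas 3.5 and 3.6 of [10] state that

$$
\begin{aligned}
\tfrac{1-\eta L_\beta}{2\eta}\,a_k&\le\ell_k-\ell_{k+1}+\tfrac\eta2b_k+\rho M^2/K,\\
b_{k+1}&\le(1-\alpha)^2(b_k+4L_\beta^2a_k)+\mathcal O(\alpha^2\beta^2+K^{-2}).
\end{aligned}
$$

Their proofs use no property of $y^k$ other than admissibility.

Summing the first inequality gives $\sum a_k\le\mathcal O(\eta)+\frac{\eta^2}{1-\eta L_\beta}\sum b_k$. By (2.2), $4L_\beta^2\sum a_k\le\mathcal O(\epsilon)+\alpha\sum b_k$. Now sum the second inequality, using $b_1=\mathcal O(\epsilon)$ and $(1-\alpha)^2(1+\alpha)\le1-\alpha$. This yields $\alpha\sum b_k=\mathcal O(\epsilon)$. Hence $\sum b_k=\mathcal O(K\epsilon^2)$ and $\sum a_k=\mathcal O(K\epsilon^8)$.

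By the optimality condition in (2.1), we may take $r^{k+1}=\bar{\mathcal G}(x^{k+1},\lambda^{k+1})-d^k-(x^{k+1}-x^k)/\eta$. Its mean square is $\mathcal O(b_k+a_k/\eta^2+K^{-2})$. □

The next lemma gains a factor $\beta^{-1}$ over the Lipschitz estimate of $\|\mathbf c(x)-\mathbf c(x')\|^2$ when both points are nearly stationary for the penalized problem.

LEMMA **3.2.** *Let Assumptions 1.1–1.3 hold, $\beta\ge1$, $x,x'\in X$ and $\|\lambda\|,\|\lambda'\|\le\rho M$. Take $r\in\bar{\mathcal G}(x,\lambda)+\partial h(x)+\mathcal N_X(x)$, and take $r'$ likewise at $(x',\lambda')$. Then*

$$\beta\|\mathbf c(x)\|=\mathcal O(1+\|r\|), \tag{3.1}$$

$$\|\mathbf c(x)-\mathbf c(x')\|^2=\mathcal O\Big(\frac{\|r\|^2+\|r'\|^2+\|x-x'\|^2}{\beta}+\frac{\|\lambda-\lambda'\|^2}{\beta^2}\Big). \tag{3.2}$$

*Proof.* Since $\mathcal N_X(x)$ is a cone, Assumption 1.3 gives $\nu\beta\|\mathbf c(x)\|\le\|r\|+2G+G\rho M$. This is (3.1). If $\max\{\|r\|,\|r'\|\}\ge1$, then (3.2) follows by applying (3.1) at both points.

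Otherwise $\mu=\beta\mathbf c(x)-\lambda$ and $\mu'=\beta\mathbf c(x')-\lambda'$ are $\mathcal O(1)$. Put $p=x-x'$ and $q=\mathbf c(x)-\mathbf c(x')$. Both $\nabla\mathbf c(x)^{\mathsf T}p$ and $\nabla\mathbf c(x')^{\mathsf T}p$ lie within $\frac L2\|p\|^2$ of $q$. Monotonicity of $\partial h+\mathcal N_X$ and smoothness of $f$ give

$$\langle r-r',p\rangle\ge\langle\mu-\mu',q\rangle-\mathcal O(\|p\|^2)\ge\frac\beta2\|q\|^2-\frac{\|\lambda-\lambda'\|^2}{2\beta}-\mathcal O(\|p\|^2).$$

Young's inequality on the left proves (3.2). □

We now construct the hard problems. The objective hides a valley of length $T$, an idea from lower bounds for local search and stationary points [2, 18, 5]. The constraint contains a new unknown mean in each unit of length.

Fix an even $C^\infty$ function $\chi$ with the following properties: $\chi=1$ on $[0,\frac14]$, $\chi'<0$ on $(\frac14,\frac34)$, $\chi=0$ on $[\frac34,\infty)$, and $\chi(t)+\chi(1-t)=1$ on $[0,1]$. Put $\bar\chi=\max|\chi'|\ge2$ and $\varphi(\varrho)=1-2\chi(3\varrho)$. Thus $\varphi$ rises from $-1$ to $1$, vanishes at $\frac16$, and equals $1$ for $\varrho\ge\frac14$.

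Let $T\ge32$ be an integer and $q=\lceil288\log(4T(K+1))\rceil$. The variables are $x=(t,z,u)$, with

$$X=[1,T]\times\{z\in\mathbb R^q:\|z\|\le2\}\times\{u\in\mathbb R^2:\|u\|\le2\},\qquad x^1=(1,0,0).$$

A problem is specified by vectors $a_j\in\{\pm q^{-1/2}\}^q$ and unit vectors $b_j\in\mathbb R^2$, for $3\le j\le T$. A sample $\xi=(\xi_3,\dots,\xi_T)$ has independent entries on the unit circle, where $\xi_j$ has density proportional to $\exp\langle\xi_j,b_j\rangle$. With $\gamma(t)=\sum_{j=3}^T\chi(t-j)a_j$, define $h=0$, $F=f$ and

$$f(x)=\frac1T\Big[t\,\varphi(\|z-\gamma(t)\|)+\frac{\chi(t-1)}{8\bar\chi}\|z\|^2\Big],\qquad \mathbf C(x;\xi)=u-\sum_{j=3}^T\chi(t-j)\xi_j. \tag{3.3}$$

By rotational symmetry, $\mathbb E\xi_j=Ab_j$ for an absolute constant $A\in(0,1)$. Hence $\mathbf c(x)=u-\bar u(t)$, where $\bar u(t)=A\sum_j\chi(t-j)b_j$. Both $\gamma(t)$ and $\bar u(t)$ have norm at most one.

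LEMMA **3.3.** *The problems (3.3) satisfy Assumptions 1.1–1.3 with absolute constants and $\nu=1$, and $x^1$ is feasible. There is an absolute $\kappa_0\in(0,1]$ such that $\max\{S(x),\|\mathbf c(x)\|\}\ge\kappa_0/T$, unless $t=T$ and $\|z-\gamma(t)\|<\frac14$.*

*Proof.* At most two terms of each sum are nonzero at any $t$. Also $t/T\le1$, and $\varphi$ is constant near zero. So $f$, each $\mathbf C(\cdot;\xi)$, their gradients and the Lipschitz constants of their gradients are bounded on $X$ by absolute constants. Assumption 1.3 follows from (1.2) with $p=(0,0,\bar u(t)-u)$. Clearly $\mathbf C(x^1;\xi)=\mathbf 0$.

If $\|u\|=2$, then $\|\mathbf c(x)\|\ge1$. Otherwise any tangent direction $(p_t,p_z)$ extends to the tangent direction $p=(p_t,p_z,\bar u'(t)p_t)$, which satisfies $\nabla\mathbf c(x)^{\mathsf T}p=\mathbf 0$. By (1.2), it suffices to find a bounded tangent direction $(p_t,p_z)$ along which $Tf$ decreases at an absolute rate.

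Let $\varrho=\|z-\gamma(t)\|$. Along $p^+=(1,\gamma'(t))$ and, for $\varrho>0$, along $p^0=(0,(\gamma(t)-z)/\varrho)$, the derivatives of $Tf$ are respectively

$$\varphi(\varrho)+\frac{\chi'(t-1)}{8\bar\chi}\|z\|^2\in\big[\varphi(\varrho)-\tfrac12,\varphi(\varrho)\big]\qquad\text{and}\qquad -t\varphi'(\varrho)-\frac{\chi(t-1)}{4\bar\chi}\varrho .$$

Here we used that $\gamma$ vanishes near the support of $\chi(t-1)$. The direction $p^0$ is always tangent, and $\|z\|<2$ whenever $\varrho<\frac14$. There are four cases.

- If $\varphi(\varrho)\le-\frac34$, then $\varrho<\frac14$, so $t<T$ outside the excluded set. The derivative along $p^+$ is at most $-\frac34$.
- If $|\varphi(\varrho)|<\frac34$, then $\varphi'(\varrho)$ exceeds a positive absolute constant. Use $p^0$.
- If $\varphi(\varrho)\ge\frac34$ and $t=1$, the derivative along $p^0$ is at most $-1/(24\bar\chi)$.
- If $\varphi(\varrho)\ge\frac34$ and $t>1$, use $-p^+$ when $\varrho<\frac14$ and $(-1,0)$ otherwise. The derivative is at most $-\frac14$. □

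In the next two lemmas all $a_j$ and $b_j$ are independent and uniformly distributed. Let $\mathcal V$ be the event that each slab $\{j-1<t<j\}$, $3\le j\le T$, contains an iterate.

LEMMA **3.4.** *If $\epsilon\le\kappa_0/(4T)$ and a $(K,B)$-method returns a stochastic $\epsilon$-KKT point on every problem (3.3), then $\mathbb P(\mathcal V)\ge\frac14$.*

*Proof.* Put $\mathcal T_j=\{x\in X:t\ge j,\ \|z-\gamma(t)\|<\frac14\}$. Lemma 3.3 and Markov's inequality give $\mathbb P(\hat x\in\mathcal T_T)\ge\frac12$. Let $H_j$ be the event that the sequence $x^2,\dots,x^{K+1},\hat x$ enters $\mathcal T_j$ without previously entering $\{j-1<t<j\}$. If $\hat x\in\mathcal T_T$ and no $H_j$ occurs, then $\mathcal V$ occurs.

Fix $j$. Consider a reference run, with the same samples and random choices, in which the objective oracle answers as for the function $t/T$ whenever $t>j-1$. This run is independent of $(a_i)_{i\ge j}$. It generates the same points as the true run, up to and including the first point in $\mathcal T_j$ or in the slab.

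For a fixed point with $t\ge j$, write $\gamma(t)=\vartheta a_i+(1-\vartheta)a_{i'}$, with $\vartheta\ge\frac12$ and distinct $i,i'\ge j$. The second term is absent if $\vartheta=1$. The vector $z'=z-(1-\vartheta)a_{i'}$ is independent of $a_i$ and has norm at most $3$. Membership in $\mathcal T_j$ implies $\langle z',a_i\rangle>\frac14$. By Hoeffding's inequality this has probability at most $e^{-q/288}$.

Applying this bound to the reference points gives $\mathbb P(H_j)\le(K+1)e^{-q/288}\le1/(4T)$. A union bound over $j$ finishes the proof. □

For $k\in[K]$, let $i_k\in[T]$ be a nearest integer to the $t$-coordinate of $x^{k+1}$, with ties rounded down. Define

$$N_k^{\rm on}=\#\{l\le k:|i_l-i_k|\le1\},\qquad N_k=\#\{l\le K:|i_l-i_k|\le1\}.$$

LEMMA **3.5.** *There is an absolute $\kappa_1>0$ such that every $(K,B)$-method satisfies, for $s=1,2$,*

$$\mathbb E\|y^{k+1}-\mathbf c(x^{k+1})\|^s\ge\kappa_1^s\,\mathbb E\big[\mathbb 1_{\{i_k\ge3\}}(BN_k)^{-s/2}\big].$$

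*For online estimates, $N_k$ may be replaced by $N_k^{\rm on}$.*

*Proof.* An evaluation at $(t,z,u)$ depends on its sample only through the entries $\xi_j$ with $|t-j|<\frac34$. Call these entries exposed. Evaluations at $x^1$ expose nothing. Let $\mathcal F$ be generated by all $a_j$, the internal randomness of the method, and the entries exposed during the run. For online estimates, include only the entries exposed before $x^{k+2}$ is generated, or all of them if $k=K$.

Let $N$ denote $N_k$ or $N_k^{\rm on}$ accordingly. Then $x^{k+1}$, $y^{k+1}$ and $N$ are $\mathcal F$-measurable. The normalizing constant in the density of $\xi_j$ does not depend on $b_j$. By Bayes' formula, the $b_j$ are therefore independent given $\mathcal F$, and $b_j$ has density proportional to $\exp\langle\Sigma_j,b_j\rangle$. Here $\Sigma_j$ is the sum of the exposed $j$-th entries, each sample counted once.

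Let $i=i_k\ge3$, so that $\|\Sigma_i\|\le BN$. Since $\cos\phi\ge1-\phi^2/2$, the conditional density of $b_i$ with respect to arc length is at most

$$\Big(\int_{-\pi}^{\pi}e^{-BN\phi^2/2}\,d\phi\Big)^{-1}\le\sqrt{BN}.$$

A disc of radius $r\le\frac12$ meets the unit circle in an arc of length at most $\pi r$. Thus $b_i$ lies farther than $1/(2\pi\sqrt{BN})$ from any given point with conditional probability at least $\frac12$.

The coefficient of $b_i$ in $\mathbf c(x^{k+1})$ has absolute value at least $A/2$. Conditioning also on the other $b_j$, we obtain

$$\mathbb E\big[\|y^{k+1}-\mathbf c(x^{k+1})\|\mid\mathcal F\big]\ge \frac{A}{8\pi\sqrt{BN}}.$$

This proves the case $s=1$. The conditional Jensen inequality gives $s=2$. □

A method can estimate cheaply next to a heavily sampled location. The last lemma limits the total gain from doing so.

LEMMA **3.6.** *If $1\le\log_2K\le T/2-3$, then on $\mathcal V$,*

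$$\sum_{k:\,i_k\ge3}\frac1{N_k^{\rm on}}\ge\frac T{100},\qquad \sum_{k:\,i_k\ge3}\frac1{N_k}\ge\frac T{75\log_2K}.$$

*Proof.* On $\mathcal V$, each pair $\{j-1,j\}$ with $3\le j\le T$ contains some $i_k$. So at least $T/5$ integers in $[T/2,T]$ occur among the $i_k$.

For the first bound, set

$$W_j(k)=\sum_{l\le k}2^{-|i_l-j|},\qquad \Phi_k=\sum_{T/2\le j\le T}\min\{1,W_j(k)\}.$$

Then $\Phi_0=0$ and $\Phi_K\ge T/5$. The steps with $i_k\le2$ increase $\Phi$ by at most $K2^{3-T/2}\le1$ in total.

At any step, $W_j(k-1)\ge2^{-|i_k-j|-1}(N_k^{\rm on}-1)$. Hence $W_j(k-1)<1$ implies $2^{-|i_k-j|}<3/N_k^{\rm on}$. Only such $j$ contribute to $\Phi_k-\Phi_{k-1}$, and summing two geometric series gives $\Phi_k-\Phi_{k-1}\le12/N_k^{\rm on}$. The first sum is therefore at least $(T/5-1)/12\ge T/100$.

For the second bound, let $n_i=\#\{k:i_k=i\}$. Start from an integer $i\ge T/2$ with $n_i\ge1$. As long as possible, move to a neighbor whose count is more than twice the current one. After at most $\log_2K$ moves we stop at some $i^*\ge3$, and

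$$\sum_{k:\,i_k=i^*}\frac1{N_k}=\frac{n_{i^*}}{n_{i^*-1}+n_{i^*}+n_{i^*+1}}\ge\frac15.$$

Each $i^*$ is reached from at most $2\log_2K+1\le3\log_2K$ starting points. So there are at least $T/(15\log_2K)$ distinct endpoints. □

## 4 Sample complexity analysis

### 4.1 Towards the optimal trade-off

THEOREM **4.1.** *There are absolute constants $\epsilon_0,\kappa_2>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $2\le K\le e^{\kappa_2/\epsilon}$, and consider the problems (3.3) with $T=\lfloor\kappa_0/(4\epsilon)\rfloor$. They have a deterministic objective, a feasible start, $m=2$ and $n=\mathcal O(\log(K/\epsilon))$. If a $(K,B)$-method returns a stochastic $\epsilon$-KKT point on all of them, then each statement below holds on at least one of them.*

*(i) If the estimates are online, then $\mathcal E_2^2\ge\kappa_2/(\epsilon I)$.*

*(ii) For arbitrary estimates, $\mathcal E_2^2\ge\kappa_2/(\epsilon I\log K)$.*

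*(iii) Suppose that $K\ge\epsilon^{-2}$ and that $K\sum_{k=1}^K\mathbb E\|x^{k+1}-x^k\|^2\le\Lambda\epsilon^{-2}$ on all the problems, where $1\le\Lambda\le\kappa_2/\epsilon$. Then arbitrary estimates satisfy $\mathcal E_1\ge\kappa_2/(\Lambda\sqrt{\epsilon I})$.*

*Proof.* It suffices to prove each bound on average over the $a_j$ and $b_j$. For small $\epsilon_0$ and $\kappa_2$, Lemmas 3.4–3.6 apply. They give

$$K\mathcal E_2^2\ge\frac{\kappa_1^2T}{400B}\quad\text{for online estimates},\qquad K\mathcal E_2^2\ge\frac{\kappa_1^2T}{300B\log_2K}\quad\text{in general}.$$

This proves (i) and (ii).

For (iii), Markov's inequality shows that with probability at least $\frac18$, the event $\mathcal V$ occurs and

$$Q:=\sum_k\|x^{k+1}-x^k\|^2\le\frac{8\Lambda}{K\epsilon^2}.$$

Work on this event. Call $i\in[T]$ light if $i\ge3$ and $\#\{k:|i_k-i|\le1\}\le60K/T$. At most $T/20+2$ elements of $[T]$ are not light. The set $Y$ of points of $[1,T-1]$ farther than $\frac32$ from all of them has length at least $0.85T-8$.

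The intervals between consecutive $t$-coordinates cover $Y$. Those of length at least one have total length at most $Q\le8\Lambda\le T/10$. Every shorter interval that meets $Y$ belongs to a step $k$ with $i_k$ light. Such steps therefore have total length at least $T/2$.

By the Cauchy–Schwarz inequality, their number is at least $T^2/(4Q)\ge KT^2\epsilon^2/(32\Lambda)$. Each has $N_k\le60K/T$. Lemma 3.5 with $s=1$ yields

$$\mathcal E_1\ge\frac18\cdot\frac{T^2\epsilon^2}{32\Lambda}\cdot\kappa_1\sqrt{\frac T{60BK}},$$

and (iii) follows from $T\asymp1/\epsilon$. □

THEOREM **4.2.** *Under Assumptions 1.1–1.3, Algorithm 2.1 makes $\mathcal O(\epsilon^{-1}\delta^{-2})$ evaluations, including those at $x^1$, and*

$$\mathbb E[S(x^{R+1})]=\mathcal O(\epsilon),\qquad \mathbb E\|\mathbf c(x^{R+1})\|^2=\mathcal O\big(\delta^2+\epsilon\,\mathbb E\|\mathbf c(x^1)\|^3\big).$$

*Proof.* The algorithm is a $(K,2\lceil1/\delta\rceil)$-method with an initial batch of size $\lceil\delta^{-2}\rceil$, which gives the count.

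*Estimation errors.* Let $E_k=\|Z^k-\bar Z(x^k)\|$ and $D_k=\|w^k-\mathbf c(x^k)\|$. The error of $Z^{k+1}$ is $1-\delta$ times that of $Z^k$, plus a conditionally centered batch average. Since $\|p^k\|\le\delta$,

$$\mathbb E[E_{k+1}^2]\le(1-\delta)\mathbb E[E_k^2]+2(\sigma^2+L^2)\delta^3.$$

As $\mathbb E[E_1^2]\le\sigma^2\delta^2$, we get $\mathbb E[E_k^2]=\mathcal O(\delta^2)$ for all $k$. Taylor's formula gives

$$\|\tilde w^k-\mathbf c(x^{k+1})\|\le D_k+\delta E_k+L\delta^2/2. \tag{4.1}$$

Hence $D_{k+1}\le(1-\delta)D_k+\delta(E_k+E_{k+1}+L\delta)$. Minkowski's inequality and $D_1\le E_1$ now show that

$$U_k:=D_k+E_k+E_{k+1}+\delta\quad\text{satisfies}\quad\mathbb E[U_k^2]=\mathcal O(\delta^2). \tag{4.2}$$

*Stationarity.* The optimality condition in step 1 reads

$$g^k+v^k+\Gamma J^ku^k+n^k+\mu_kp^k/\delta=0. \tag{4.3}$$

Here $v^k\in\partial h(x^{k+1})$, $n^k\in\mathcal N_X(x^{k+1})$, and $u^k$ is a subgradient of the norm at $\tilde w^k$. The multiplier $\mu_k\ge0$ vanishes unless $\|p^k\|=\delta$.

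By convexity, the model value at $p^k$ is at least $\mu_k\delta$ below its value at $0$. By (4.1), $\|w^{k+1}-\tilde w^k\|=\mathcal O(\delta U_k)$. Thus $\Psi_k=f_0(x^k)+\Gamma\|w^k\|$ satisfies

$$\Psi_{k+1}\le\Psi_k-\mu_k\delta+\mathcal O(\delta U_k).$$

Summing gives $\frac1K\sum_k\mathbb E\mu_k\le(\Delta+\Gamma M)/(K\delta)+\mathcal O(\delta)=\mathcal O(\epsilon)$. Equation (4.3) also gives $S(x^{k+1},-\Gamma u^k)\le\mu_k+\mathcal O(U_k)$. This proves the first estimate.

*Feasibility.* Put $c_k=\|\mathbf c(x^k)\|$. Fix $\kappa>0$ such that

$$(1+L)\kappa<1,\qquad \kappa M\le1,\qquad (1+L)(M+2G)\kappa\le\nu/8.$$

Suppose first that $U_k\le\kappa c_{k+1}$. Let $u^*=\mathbf c(x^{k+1})/c_{k+1}$ and $a=\nabla\mathbf c(x^{k+1})u^*$. By (4.1), $\tilde w^k\ne0$ and $\|u^k-u^*\|\le2(1+L)\kappa$. Therefore

$$\|J^ku^k-a\|\le E_k+L\delta+G\|u^k-u^*\|\le\nu/8,\qquad \|g^k+v^k\|/\Gamma\le(2G+1)/\Gamma=\nu/8.$$

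Dividing (4.3) by $\Gamma$ yields

$$\big\|a+n^k/\Gamma+(\mu_k/\Gamma)\,p^k/\delta\big\|\le\nu/4 .$$

Assumption 1.3 gives $\|a+n^k/\Gamma\|\ge\nu$. So $\mu_k/\Gamma\ge3\nu/4$ and $\|p^k\|=\delta$. Taking the inner product with $p^k$ and using $\langle n^k,p^k\rangle\ge0$, we find $\langle a,p^k\rangle\le-\nu\delta/2$. Since $L\delta\le L\kappa M\le\nu/8$,

$$c_k\ge\langle u^*,\mathbf c(x^k)\rangle\ge c_{k+1}-\langle a,p^k\rangle-L\delta^2/2\ge c_{k+1}+\nu\delta/4.$$

In the remaining case, $c_{k+1}<U_k/\kappa$ and $c_{k+1}-c_k\le G\delta$. Because $c_{k+1}^3-c_k^3\le3c_{k+1}^2(c_{k+1}-c_k)$, both cases give

$$c_{k+1}^3-c_k^3+\tfrac34\nu\delta\,c_{k+1}^2\le(3G+\nu)\,\delta\,U_k^2/\kappa^2.$$

Sum over $k$, divide by $K\delta\ge1/\epsilon$, and apply (4.2). □

COROLLARY **4.1.** *Consider all problems with a feasible start that satisfy Assumptions 1.1–1.3, for fixed $\nu\le1$ and fixed sufficiently large $\Delta,M,G,\sigma,L$. Fix $p\ge1$, let $\epsilon$ be small, and let $\epsilon^p\le\delta\le\epsilon$. For each of the following guarantees, the least $I=BK$ with which a $(K,B)$-method achieves it on all these problems is $\Theta(\epsilon^{-1}\delta^{-2})$.*

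*(a) $\mathbb E[S(x^{R+1})]\le\epsilon$ and $\mathbb E\|\mathbf c(x^{R+1})\|^2\le\delta^2$.*

*(b) The output is a stochastic $\epsilon$-KKT point, and online estimates satisfy $\mathcal E_2\le\delta$.*

*Proof.* Guarantee (a) implies (b) with $\hat x=x^{R+1}$ and $y^k=\mathbf 0$. Theorem 4.2, with both tolerances divided by a constant, achieves (a). Theorem 4.1(i) gives the lower bound for (b) when $2\le K\le e^{\kappa_2/\epsilon}$, and Lemma 3.4 excludes $K=1$. A larger $K$ already exceeds $\epsilon^{-1-2p}\ge\epsilon^{-1}\delta^{-2}$. □

For an algorithm with varying batch sizes, list every evaluation point as an iterate and apply Theorem 4.1(ii). In the same range of $\delta$, a mean-square error $\delta^2$, averaged over the evaluations, requires $\Omega(\epsilon^{-1}\delta^{-2}/\log(1/\epsilon))$ evaluations.

### 4.2 Towards the best estimate along TStoM

THEOREM **4.3.** *Run (2.1) with the parameters (2.2).*

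*(i) Under Assumptions 1.1–1.3, the estimator (2.4) with $\tau_k=\max\{1/k,K^{-4/5}\}$ satisfies*

$$\mathcal E_2=\mathcal O(K^{-2/5}),\qquad \mathbb E\big[S(x^{R+1},\lambda^{R+1}-\beta y^{R+1})^2\big]=\mathcal O(K^{-2/5}).$$

*(ii) For every admissible estimator that evaluates only the iterates, each $\mathcal O(1)$ times, some problem (3.3) has $\mathcal E_1=\Omega(K^{-2/5})$. This remains true if the estimates are revised after the run.*

*Proof.* (i) Let $e_k=\mathbb E\|y^k-\mathbf c(x^k)\|^2$. The projection does not increase the error, so

$$e_{k+1}\le(1-\tau_k)^2e_k+2\sigma^2\tau_k^2+2L^2\,\mathbb E\|x^{k+1}-x^k\|^2.$$

The product $\prod_{i=j+1}^k(1-\tau_i)^2$ is at most both $(j/k)^2$ and $(1-\epsilon^4)^{k-j}$. Its sum over $k\ge j$ is thus at most $2/\tau_j$. Since $\tau_1=1$, unrolling the recursion and applying Lemma 3.1 gives

$$\sum_{k=1}^Ke_{k+1}\le4\sigma^2\sum_{j=1}^K\tau_j+\frac{4L^2}{\epsilon^4}\sum_{j=1}^K\mathbb E\|x^{j+1}-x^j\|^2=\mathcal O(K\epsilon^4+\log K).$$

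Hence $\mathcal E_2=\mathcal O(\epsilon^2)$. The second claim follows from $S(x^k,\lambda^k-\beta y^k)\le\|r^k\|+G\beta\|y^k-\mathbf c(x^k)\|$.

(ii) By Lemma 3.1 and (3.1), TStoM with this estimator is a $(K,\mathcal O(1))$-method that returns a stochastic $\epsilon'$-KKT point, where $\epsilon'$ is a constant multiple of $K^{-1/5}$. Lemma 3.1 also gives the step condition of Theorem 4.1(iii) with $\Lambda=\mathcal O(1)$. Therefore $\mathcal E_1=\Omega((\epsilon'K)^{-1/2})=\Omega(K^{-2/5})$. □

Phase I does not affect part (ii). On (3.3) we have $\mathbf C(x^1;\xi)=\mathbf 0$ for every $\xi$, so Phase I launched at $x^1$ stays there.

### 4.3 Towards the best moving average

THEOREM **4.4.** *Under Assumptions 1.1–1.3 and (2.2), run (2.1) with the moving average (2.3), where $y^1=\mathbf 0$ and $\tau_k\equiv\tau=K^{-3/5}$. Then $\mathcal E_2=\mathcal O(K^{-3/10})$.*

*Proof.* The estimator is admissible. Put $\pi_l=\tau(1-\tau)^l$. The error $y^{k+1}-\mathbf c(x^{k+1})$ is the sum of the noise $\sum_{l<k}\pi_l(o^{k+1-l}-\mathbf c(x^{k+1-l}))$ and the lag

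$$\ell^k=\sum_{l<k}\pi_l\big(\mathbf c(x^{k+1-l})-\mathbf c(x^{k+1})\big)-(1-\tau)^k\mathbf c(x^{k+1}),$$

where $l$ starts at zero. The noise is a weighted sum of martingale differences, so its mean square is at most $\sigma^2\sum_l\pi_l^2\le\sigma^2\tau$. By convexity,

$$\|\ell^k\|^2\le\sum_{l<k}\pi_l\|\mathbf c(x^{k+1-l})-\mathbf c(x^{k+1})\|^2+(1-\tau)^k\|\mathbf c(x^{k+1})\|^2.$$

Apply (3.2) to the differences and (3.1) to the last term. We have

$$\sum_{k>l}\|x^{k+1}-x^{k+1-l}\|^2\le l^2\sum_k\|x^{k+1}-x^k\|^2,\qquad \|\lambda^{k+1}-\lambda^{k+1-l}\|\le\frac{l\rho M}K,\qquad \sum_l\pi_ll^2\le\frac2{\tau^2}.$$

Together with Lemma 3.1, these bounds give

$$\mathcal E_2^2=\mathcal O\Big(\tau+\frac1\beta\Big(\epsilon^2+\frac{\epsilon^8}{\tau^2}\Big)+\frac1{\beta^2}\Big(\frac1{K^2\tau^2}+\frac1{K\tau}+\epsilon^2\Big)\Big).$$

For $\tau=\epsilon^3$, $\beta=\epsilon^{-1}$ and $K=\epsilon^{-5}$, this is $\mathcal O(\epsilon^3)=\mathcal O(K^{-3/5})$. □

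No other weights, and no nonlinear processing of the same values, can do better. In the example below, $h$ holds at zero the variable that makes the constraint nonsingular. The other constrained variable has coefficient $\beta^{-1/2}$, which is the scale permitted by (3.2).

THEOREM **4.5.** *For every value filter and every large $K$, there is a problem with $n=3$, a deterministic objective and one affine constraint on which (2.1)–(2.2), started at a feasible point, has $\mathcal E_1=\Omega(K^{-3/10})$. It satisfies Assumptions 1.1–1.3 with constants independent of $K$.*

*Proof.* *The problems.* Let $a=1/(100\bar\chi)$. Take independent uniform signs $\omega_j$, and put $g(s)=\sum_{j\ge0}\omega_j\chi(s-j)$. For $x=(t,w,v)$ define

$$X=[0,2K\eta\epsilon]\times[-a\epsilon,a\epsilon]\times[-1,1],$$

$$F=f(x)=-\epsilon t-\epsilon w\,g(t/\epsilon),\qquad h(x)=|v|,\qquad \mathbf C(x;\xi)=\sqrt\epsilon\,w+v+\xi,$$

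where $\xi$ has density $\psi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. Since $|w|\le a\epsilon$, the gradient and Hessian of $f$ are bounded on $X$ by absolute constants. The range of $f_0$ has length $\mathcal O(K\eta\epsilon^2+1)=\mathcal O(1)$. Moving $v$ towards $-\sqrt\epsilon\,w$ and using (1.2) verifies Assumption 1.3 with $\nu=1$.

Start at the origin. All expectations now include the signs. We may assume $\mathcal E_1\le\epsilon$, since otherwise the claim holds.

*Reduction to small perturbations.* Here $\nabla\mathbf c=(0,\sqrt\epsilon,1)^{\mathsf T}$, and (2.1) gives

$$d^k=\nabla f(x^k)+\big(\beta\mathbf c(x^k)+e^k-\lambda^k\big)\nabla\mathbf c,\qquad e^{k}=(1-\alpha)e^{k-1}+\alpha\beta\zeta_2^{k},\quad |e^1|\le\beta .$$

We have $\alpha K\asymp1/\epsilon$ and $\sum_l\alpha^2\beta^2(1-\alpha)^{2l}=\mathcal O(\epsilon^2)$. By Hoeffding's inequality and a union bound, $|e^k|\le\sqrt\epsilon/10$ for all $K/4\le k\le K$ with probability $1-o(1)$. By Lemma 3.1 and (3.1),

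$$\mathbb E\max_k|\lambda^k|\le\rho\big(\mathcal E_1+\mathbb E|\mathbf c(x^{R+1})|\big)=\mathcal O(\epsilon).$$

So $\max_k|\lambda^k|\le\sqrt\epsilon/10$ with probability $1-o(1)$ as well.

Define a modified run in which, for $k\ge K/4$, the term $e^k-\lambda^k$ in the formula for $d^k$ is replaced by its projection $\varpi^k$ onto $[-\sqrt\epsilon/5,\sqrt\epsilon/5]$. The two runs coincide with probability $1-o(1)$. We analyze the modified run.

*The dynamics.* The following facts hold whatever values the filter returns. Put $s^k=t^k/\epsilon$. Since $|g'|\le2\bar\chi$,

$$s^{k+1}-s^k=\eta\big(1+w^kg'(s^k)/\epsilon\big)\in[0.9\eta,\,1.1\eta], \tag{4.4}$$

and the upper bound on $t$ is never reached.

For $k\ge K/4$, the update of $v$ soft-thresholds $(1-\eta\beta)v^k-\eta(\beta\sqrt\epsilon\,w^k+\varpi^k)$ at level $\eta$ and projects onto $[-1,1]$. Hence $|v^{k+1}|\le\max\{0,|v^k|-\eta/2\}$. As $1/\eta=o(K)$, we have $v^k=0$ for $k\ge K/2$. From then on $|\mathbf c(x^k)|\le a\epsilon^{3/2}$, and $w^{k+1}$ is the projection onto $[-a\epsilon,a\epsilon]$ of

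$$w^k+\eta\big(\epsilon g(s^k)-w^k-\sqrt\epsilon\,\varpi^k\big).$$

When $|s^k-j|\le\frac14$ we have $g(s^k)=\omega_j$. Each such step moves $w$ by at least $\eta\epsilon/2$ towards $\omega_ja\epsilon$, or places it there.

Let $l=\lceil0.8/\eta\rceil$ and $K/2\le k\le K-l$. Denote by $A_{k,j}$ the event $j-0.8\le s^k\le j-0.75$. On this event, (4.4) gives $|s^{k+i}-j|\le\frac14$ for $0.62/\eta\le i\le l$. This range contains more than $4a/\eta$ steps, so

$$\mathbf c(x^{k+l})=\omega_j\,a\epsilon^{3/2}\qquad\text{on }A_{k,j}. \tag{4.5}$$

By (4.4), every run has at least $K/100$ indices $k\in[K/2,K-l]$ for which some $A_{k,j}$ occurs.

*The filter cannot identify the sign.* We use Le Cam's two-point method [17, Chapter 2]. Fix $k$ and $j$. Condition on all samples, signs and random choices except $\omega_j$ and $\theta^k,\theta^{k+1},\dots$. The sign $\omega_j$ has no effect until $s$ exceeds $j-\frac34$. So the conditioning determines whether $A_{k,j}$ occurs and, if it does, the run up to $x^k$ and $o^k$.

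Suppose it occurs. Given $\omega_j$ and $o^{k+1},\dots,o^{k+i-1}$, the iterate $x^{k+i}$ is determined. The value $o^{k+i}$ then has density $\psi$ shifted by at most $a\epsilon^{3/2}$. For any shift $b$,

$$\int\big(\sqrt{\psi(\xi)}-\sqrt{\psi(\xi-b)}\big)^2d\xi\le b^2\int\big((\sqrt\psi)'\big)^2d\xi=\frac{\pi^2b^2}4.$$

Thus, for every history, the conditional laws of $o^{k+i}$ under $\omega_j=\pm1$ have Hellinger affinity at least $1-\epsilon^3$. Integrating one observation at a time, the joint densities $P_\pm$ of $(o^{k+1},\dots,o^{k+l})$ satisfy

$$\int\sqrt{P_+P_-}\ge(1-\epsilon^3)^l\ge\kappa_3>0,$$

where $\kappa_3$ is independent of $K$ because $l=\mathcal O(\epsilon^{-3})$. By the Cauchy–Schwarz inequality, $\int\min\{P_+,P_-\}\ge\kappa_3^2/2$. Hence $\omega_jy^{k+l}\le0$ with conditional probability at least $\kappa_3^2/4$. By (4.5), the error is then at least $a\epsilon^{3/2}$.

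Sum over $j$ and $k$, and return to the original run. This gives

$$\mathbb P\big(|y^{R+1}-\mathbf c(x^{R+1})|\ge a\epsilon^{3/2}\big)\ge\kappa_3^2/400-o(1).$$

So $\mathcal E_1=\Omega(\epsilon^{3/2})=\Omega(K^{-3/10})$ on average over the signs, and therefore for some choice of them. □

The proof applies unchanged to any random start that satisfies (2.2), has $t^1=0$, and is independent of the signs and of the Phase II samples. Phase I launched at the origin never uses $f$ and leaves $t$ at zero, so it offers no way around the bound.

## 5 Conclusion

Under Assumptions 1.1–1.3, reaching a stochastic $\epsilon$-KKT point can force a method to visit $\Omega(1/\epsilon)$ regions in which the constraint must be learned anew. For fixed-batch methods with a feasible start and $\epsilon^p\le\delta\le\epsilon$, this leads to the exact cost $\Theta(\epsilon^{-1}\delta^{-2})$ of satisfying the constraints, or estimating them online, to root-mean-square accuracy $\delta$ along the run.

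For TStoM with the parameters (2.2), the exponent $1/5$ of the constraint estimate improves to exactly $3/10$ for value filters, and to exactly $2/5$ for estimators with $\mathcal O(1)$ evaluations per iterate. We have not determined the exponent for estimators that see the iterates and the values $o^k$ but nothing else. It lies between these two numbers.
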